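# Coherence of Ranking Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent variable ranking, units are put in order of an unobserved parameter, using estimates of unequal precision. A Bayesian ranking method fixes a prior and a loss, and reports the permutation of least posterior expected loss. Such methods have been studied as the number of units grows, but nothing in their definition stops a new unit from reversing two old ones whose data have not changed. We call a method *coherent* if this cannot happen. For normal errors, we find all coherent methods with additive loss, assuming no smoothness or shape conditions on the prior density or the loss. There are four types. The first ranks by a ratio of two posterior means. The other three come from symmetries of the heat equation, and one of them involves Bessel functions. Their rankings form a four-parameter family containing value ranking, $p$-value ranking, and the normal-prior forms of posterior mean and limiting posterior expected rank. Every coherent ranking outside this family determines its prior-weighted loss up to a constant. As an application, we show that minimising the expected number of misranked pairs is coherent if and only if the prior is normal, possibly improper.

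### keywords

Coherence; Ranking; Transitivity; Heat equation

## 1 Introduction

In a latent variable ranking problem, each of $p$ units has an unknown parameter $\Theta_i$, and we wish to list the units in decreasing order of this parameter. For each unit we are given an estimate $X_i$ and a standard error $\sigma_i$. When the standard errors differ, a ranking method has to weigh the size of an estimate against its reliability.

The subject goes back to Bechhofer (1954), and many ways of doing this are now in use. They include ranking by the raw value, by a $p$-value, by the posterior mean, by posterior expected rank (Laird and Louis, 1989), and by the $r$-value (Henderson and Newton, 2016). Kenney (2019) gave a common framework, in which a method is a prior together with a loss for each $p$, and studied consistency as $p$ increases. To relate the losses at different stages, he used additive losses, which charge $l(x,y)$ whenever a unit of value $x$ is placed ahead of a unit of value $y$.

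This leaves open whether the *rankings* at different stages agree. Suppose the method prefers one hospital to another when it sees only those two. Can it reverse them when it is shown a third, even with the prior held fixed? In this paper we determine exactly which priors and losses rule this out when the errors are normal.

The question is one of transitivity of pairwise Bayes decisions, and several sufficient conditions are known. For independent normal posteriors, $P(\Theta_i>\Theta_j)>\frac12$ simply compares the posterior means. Sobel (1993) proved transitivity in exponential families under a scalar index restriction. Kline, Rose and Walters (2023) point out that transitivity is not assured when variances are unequal, and compute their rankings by integer programming.

The closest necessary and sufficient condition that we know of comes from utility theory. Fishburn (1983) showed that a transitive skew-symmetric bilinear comparison on a convex set of distributions is given by a ratio of two expectations, the weighted utility of Chew (1983). Such ratios also arise in ranking with ordinal labels (Uematsu and Lee, 2015). Fishburn's theorem requires mixtures of distributions, whereas the posteriors arising from one prior form only a two-dimensional surface. In our setting its conclusion fails, and we find all the exceptions. They correspond to symmetries of the heat equation. These symmetries are classical (see Miller, 1977), and our main task is to show that a coherent method which is not of Fishburn's form must have one.

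Section 2 defines coherence and describes four types of ranking method. Section 3 proves that these are precisely the coherent methods. Section 4 applies the classification to the losses used in practice.

## 2 Framework for Coherent Ranking

Given the parameters, the estimates $X_i\sim N(\Theta_i,\sigma_i^2)$ are independent, and the $\sigma_i>0$ are known. A ranking method treats the $\Theta_i$ as independent with a fixed measurable prior density $\pi\geqslant0$, which may be improper or misspecified. It also has a loss $L_p\geqslant0$ for each $p$, evaluated at the parameters listed in the reported order. A *Bayes ranking* is any permutation minimising posterior expected loss. Unless we say otherwise, the loss is additive:
$$L_p(\theta_1,\ldots,\theta_p)=\sum_{i<j}l(\theta_i,\theta_j),$$
where $l\geqslant0$ is measurable and $l(x,y)=0$ for $x\geqslant y$.

**Definition 2.1.** A ranking method is *coherent* if, for every $p$ and all data, every Bayes ranking puts each pair of units in an order that is a Bayes ranking for that pair alone.

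### 2.1 The Comparison Function

Pairwise decisions depend on the prior and the loss only through the *weighted loss*
$$\kappa(x,y)=\big(l(x,y)-l(y,x)\big)\pi(x)\pi(y).$$
This is skew-symmetric, and non-negative for $x<y$. Our only regularity condition, assumed throughout, says that posterior expected losses exist and are not all zero.

**Assumption 2.2.** For every $\epsilon>0$,
$$\int\pi(x)e^{-\epsilon x^2}dx<\infty\qquad\text{and}\qquad0<\iint|\kappa(x,y)|e^{-\epsilon(x^2+y^2)}\,dx\,dy<\infty .$$

We record the data for a unit as $u=(\xi,\eta)=(X/\sigma^2,1/\sigma^2)$, a point of $\mathbb H=\mathbb R\times(0,\infty)$. The likelihood is proportional to $e_u(\theta)=e^{\xi\theta-\eta\theta^2/2}$. For two units $u$ and $u'=(\xi',\eta')$, put
$$K(u,u')=\iint\kappa(x,y)\,e_u(y)\,e_{u'}(x)\,dx\,dy .$$
Up to a positive factor, this is the posterior expected loss saved by placing $u$ first rather than $u'$.

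A *cycle* is a triple with $K(u_1,u_2)$, $K(u_2,u_3)$ and $K(u_3,u_1)$ all positive. A *score* is a function $S$ on $\mathbb H$ such that $K(u,u')$ always has the same sign as $S(u)-S(u')$, counting zero as a sign.

The function $K$ is skew-symmetric and real analytic. By uniqueness of Laplace transforms, it determines $\kappa$ almost everywhere. Differentiating under the integral gives a heat equation in each argument:
$$2K_\eta+K_{\xi\xi}=0,\qquad2K_{\eta'}+K_{\xi'\xi'}=0.\tag{1}$$
On the half-plane $x<y$ we use the coordinates
$$A=\frac{x+y}2,\qquad B=\frac{(y-x)^2}4,$$
and write $\hat\kappa(A,\eta)=\int_0^\infty\kappa\,e^{-\eta B}\,dB$.

**Lemma 2.3.** *Let $T(u)=K_\xi(u,u')|_{u'=u}$.*

*(i) If $\eta=\eta'$, then $K(u,u')$ has the sign of $\xi-\xi'$.*

*(ii) $T(\xi,\eta)=2\int e^{2\xi A-\eta A^2}\hat\kappa(A,\eta)\,dA$. In particular, $T>0$ and $(\log T)_{\xi\xi}>0$.*

*(iii) On the diagonal $u=u'$, we have $K_{\xi\xi}=-2K_\eta=T_\xi$.*

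*Proof.* For (i), skew-symmetry gives
$$K=\iint_{x<y}\kappa(x,y)\,e^{-\eta(x^2+y^2)/2}\big(e^{\xi y+\xi'x}-e^{\xi x+\xi'y}\big)\,dx\,dy,$$
and the bracket has the sign of $\xi-\xi'$. Differentiating in $\xi$ and using $(y-x)\,dx\,dy=2\,dA\,dB$ gives the formula in (ii). It shows that $(\log T)_{\xi\xi}$ is the variance of $2A$ under a distribution with a density, so is positive. For (iii), we have $T_\xi=K_{\xi\xi}+K_{\xi\xi'}$ on the diagonal, where $K_{\xi\xi'}$ vanishes by skew-symmetry. ∎

By (i), every method reduces to value ranking when the variances are equal.

### 2.2 Four Types of Ranking Method

A *generalised normal density* is a function $\phi(x)=e^{bx-\alpha x^2/2}$ with $b\in\mathbb R$ and $\alpha\geqslant0$. Under the prior $\phi$, a unit would have posterior precision, mean and variance
$$z=\eta+\alpha,\qquad\mu=(\xi+b)/z,\qquad v=1/z.$$
We also need the kernel
$$J_a(r)=\sum_{n\geqslant1}\frac{a^nr^{n-1}}{n!\,(n-1)!}=\sqrt{a/r}\;I_1\big(2\sqrt{ar}\big),\qquad a\geqslant0,\ r>0,$$
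where $I_1$ is the modified Bessel function. Termwise integration gives
$$1+\int_0^\infty J_a(r)e^{-zr}dr=e^{a/z}.\tag{2}$$

**Definition 2.4.** In what follows, $\phi$ is a generalised normal density, $\theta_0\in\mathbb R$, and $\psi\geqslant0$ is a measurable function vanishing on $(-\infty,0)$. A method has one of the following types if the corresponding formula holds for almost all $x<y$.

- *Ratio type:*
$$\kappa=\pi(x)\pi(y)\big(f(y)w(x)-f(x)w(y)\big),$$
where $w\geqslant0$, and $f$ and $w$ are integrable under every posterior.

- *Difference type:*
$$\kappa=\phi(x)\phi(y)\,\psi(B).$$

- *Threshold type:*
$$\kappa=\phi(x)\phi(y)\,\psi\big((\theta_0-x)(y-\theta_0)\big).$$

- *Bessel type:* for some $0<c\leqslant\alpha$,
$$\kappa=\phi(x)\phi(y)\left(\psi(B)+\int_0^B\psi(B-r)\,J_{c^2(A-\theta_0)^2}(r)\,dr\right).$$

We call the last three the *Gaussian types*.

A method may have more than one type, and $\phi$ need not be its prior. We will show that the types have the following scores.

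| Type | Score | Special cases |
|---|---|---|
| Ratio | $\mathbb E(f(\Theta)\mid u)\,/\,\mathbb E(w(\Theta)\mid u)$ | Posterior mean under any prior |
| Difference | $\mu$ | Value ranking; normal posterior mean |
| Threshold | $(\mu-\theta_0)/\sqrt v$ | $p$-value ranking; normal posterior tail probability |
| Bessel | $(\mu-\theta_0)/\sqrt{1-c^2v^2}$ | Limiting posterior expected rank under a normal prior |

The first row is immediate from the definition of $K$. We call the scores in the other three rows *classical*. Note that they do not involve $\psi$.

Each classical ranking is also a ranking by the posterior mean of an increasing function of $\Theta$. For the difference and threshold types, take $\Theta$ or $1_{\Theta>\theta_0}$ under the prior $\phi$. For the Bessel type, take the prior $\phi(x)e^{c(x-\theta_0)^2/2}$. The posterior is then normal with precision $z-c$ and mean $\theta_0+z(\mu-\theta_0)/(z-c)$. Writing $\Phi$ for the standard normal distribution function, we get
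$$\mathbb E\Big(\Phi\big(\sqrt{2c}\,(\Theta-\theta_0)\big)\Bigm|u\Big)=\Phi\left(\frac{\mu-\theta_0}{\sqrt{1-c^2v^2}}\right).$$
The case $\alpha=\frac32$, $c=\frac12$, $b=\theta_0=0$ is the large-$p$ form of posterior expected rank under a standard normal prior.

## 3 Main Theorem

We first describe the Gaussian types by one differential equation for $T$. We then show that a method without cycles either satisfies this equation or has ratio type.

### 3.1 An Equation for the Gaussian Types

**Proposition 3.1.** *A method has Gaussian type if and only if there are polynomials $P\not\equiv0$ of degree at most two and $W$ of degree at most one such that, on $\mathbb H$,*
$$P(\eta)\,(\log T)_\xi=P'(\eta)\,\xi+W(\eta).\tag{3}$$
*We may take $P=z^2$, $z$ and $z^2-c^2$ for the difference, threshold and Bessel types respectively, with*
$$W=bP'+\theta_0(2P-zP').\tag{4}$$

*Proof.* Suppose (3) holds. Differentiating in $\xi$ gives $P'=(\log T)_{\xi\xi}P$. By uniqueness for linear differential equations, $P$ has no zero on $(0,\infty)$. After multiplying (3) by a constant, Lemma 2.3(ii) lets us assume that $P$ is monic, with $P>0$ and $P'>0$ on $(0,\infty)$. Hence either $P=z$ or $P=z^2-\beta$, where $z=\eta+\alpha$, $\alpha\geqslant0$ and $\beta\leqslant\alpha^2$.

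For such $P$, equation (3) says that $T(\xi,\eta)/T(0,\eta)$ is a particular normal moment generating function in $\xi$. By Lemma 2.3(ii), it is therefore equivalent to
$$\hat\kappa(A,\eta)=C(\eta)\exp\left\{\left(\eta-\frac{2P}{P'}\right)A^2+\frac{2W}{P'}A\right\}\quad\text{for almost all }A.\tag{5}$$
Here $C$ is $T(0,\eta)$ divided by a Gaussian integral, so it is smooth and positive. By considering rational $\eta$ and using continuity in $\eta$, we may use the same null set for every $\eta$.

Write $W=b+\theta_0z$ if $P=z$, and $W=2bz-2d$ if $P=z^2-\beta$. Let $\Psi(A,B)=\kappa/(\phi(x)\phi(y))$. Since $\phi(x)\phi(y)=e^{2bA-\alpha A^2-\alpha B}$, equation (5) becomes
$$\int_0^\infty\Psi(A,B)e^{-zB}dB=\begin{cases}C\,e^{-z(A^2-2\theta_0A)}&\text{if }P=z,\\ C\,e^{(\beta A^2-2dA)/z}&\text{if }P=z^2-\beta.\end{cases}$$
The left side is log-convex in $z$. In the second case this gives
$$(\log C)''+2(\beta A^2-2dA)/z^3\geqslant0$$
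for almost all $A$, so $\beta A^2-2dA$ is bounded below. Hence $\beta=c^2$ and $d=c^2\theta_0$ for some $0\leqslant c\leqslant\alpha$ and some $\theta_0$. In both cases (4) holds. Completing the square gives, for $z>\alpha$,
$$\int_0^\infty\Psi(A,B)e^{-zB}dB=\begin{cases}C_1(z)\,e^{-z(A-\theta_0)^2}&\text{if }P=z,\\ C_1(z)\,e^{c^2(A-\theta_0)^2/z}&\text{if }P=z^2-c^2.\end{cases}\tag{6}$$

A finite pointwise limit on $(\alpha,\infty)$ of Laplace transforms of positive measures on $[0,\infty)$ is again such a transform (Feller, 1971, Section XIII.1, Theorem 2a). Letting $A\to\theta_0$ outside the null set, we see that $C_1$ is the transform of a positive measure $\nu$.

In the first case of (6), $\Psi(A,B)\,dB$ is $\nu$ translated by $(A-\theta_0)^2$. In the second case it is $\nu+\nu*J_{c^2(A-\theta_0)^2}$, by (2). Either way, $\nu$ must have a density $\psi$. Since $B-(A-\theta_0)^2=(\theta_0-x)(y-\theta_0)$, the first case is the threshold type. The second is the difference type if $c=0$, and the Bessel type if $c>0$.

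Conversely, each Gaussian type gives (6) by Tonelli's theorem, with $C_1$ the Laplace transform of $\psi$. This transform is finite because $T$ is finite. Equations (5) and (3) follow. ∎

**Proposition 3.2.** *A method of Gaussian type has the score listed for it in Section 2.2.*

*Proof.* Take $P$ and $W$ as in Proposition 3.1, with $\theta_0=0$ for the difference type. The listed score is then $S=(\xi+b-\theta_0z)/\sqrt P$. Define
$$Z_0=2P\,\partial_\eta+(P'\xi+W)\,\partial_\xi,\qquad Z=Z_0+\zeta,\qquad\zeta=\tfrac12(P'-P''\xi^2)-W'\xi .$$
By (4), $Z_0S=0$. If $P=p_0+p_1\eta+p_2\eta^2$ and $W=w_0+w_1\eta$, direct calculation gives
$$Ze_u(\theta)=\Big(-p_2\partial_\theta^2+(p_1\theta-w_1)\partial_\theta-p_0\theta^2+w_0\theta+\tfrac12p_1\Big)e_u(\theta).$$
The operator on the right does not involve $u$. Hence $H=Z_uK$ satisfies both equations (1), where the subscript shows the argument on which $Z$ acts. So does the symmetric function
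$$G(u,u')=H(u,u')+H(u',u)=Z_uK-Z_{u'}K .$$
By Lemma 2.3(iii) and (3), $H(u,u)=-PT_\xi+(P'\xi+W)T=0$. Thus $G$ vanishes on the diagonal.

We claim that $G\equiv0$. By (1), differentiating along the diagonal amounts to applying $\partial_\xi+\partial_{\xi'}$ and $-\frac12(\partial_\xi^2+\partial_{\xi'}^2)$. These generate all symmetric polynomials in $\partial_\xi$ and $\partial_{\xi'}$, so any such polynomial applied to $G$ gives zero on the diagonal. Antisymmetric polynomials also give zero there, because $G$ is symmetric. Derivatives in $\eta$ and $\eta'$ reduce to these by (1). All derivatives of $G$ therefore vanish on the diagonal, and the claim follows by analyticity.

Now take $u$ and $u'$ with $\eta\leqslant\eta'$. Move $u$ along the vector field $Z_0$, and $u'$ along $-Z_0$. Since $P>0$ on $[\eta,\eta']$ and the equation for $\xi$ is linear, the points reach a common value of $\eta$ in finite time. During the motion, $S(u)$ and $S(u')$ are constant. Because $G=0$, the derivative of $K$ along the motion is $(\zeta(u')-\zeta(u))K$, so the sign of $K$ is constant too. At the end, Lemma 2.3(i) shows that this is the sign of $S(u)-S(u')$. ∎

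### 3.2 Methods without Cycles

Throughout this subsection, we suppose that some non-empty open set $U\subseteq\mathbb H$ contains no cycle. We use the coordinates $t=-\eta/2$ and $s=-\eta'/2$, in which (1) reads $K_t=K_{\xi\xi}$ and $K_s=K_{\xi'\xi'}$. Since $T>0$, we can shrink $U$ so that $K_\xi>0>K_{\xi'}$ on $U\times U$.

Ties are transitive in $U$. Indeed, suppose that $K(u_1,u_2)=K(u_2,u_3)=0$ but $K(u_3,u_1)\neq0$. Exchanging $u_1$ and $u_3$ if necessary, we may assume $K(u_3,u_1)>0$. A small increase in $\xi_1$ and a small decrease in $\xi_3$ then produce a cycle.

We use the curves of tied points as coordinates. These are the threshold curves of Henderson and Newton (2016), called isotaxes by Kenney, He and Gu (2016). Fix $(m_0,t_0)\in U$. On a small rectangle about this point, the implicit function theorem gives an analytic function $\Gamma(m,t)$ with
$$K\big((\Gamma(m,t),t),(m,t_0)\big)=0,\qquad\Gamma(m,t_0)=m,\qquad\Gamma_m>0 .$$
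Put
$$g=\Gamma_m^2,\qquad\omega=\sqrt{T\,\Gamma_m},\qquad N(m,t;n,s)=\frac{K\big((\Gamma(m,t),t),(\Gamma(n,s),s)\big)}{\omega(m,t)\,\omega(n,s)},$$
where $T$ is evaluated at $(\Gamma(m,t),t)$. By transitivity of ties, $N=0$ whenever $m=n$. By the choice of $\omega$, $N_m(m,t;m,t)=1$.

**Lemma 3.3.** *We have $\Gamma_t=-(\log T)_\xi$. There is an analytic function $q(m,t)$ such that*
$$N_{mm}=g(m,t)N_t+q(m,t)N,\qquad N_{nn}=g(n,s)N_s+q(n,s)N,\tag{7}$$
*and*
$$\Gamma_{tt}=-2g^{-1/2}\,Y_m,\qquad\text{where}\quad Y=\frac{q-\frac12g_t}{g}+\frac{g_{mm}}{4g^2}-\frac{5g_m^2}{16g^3}.\tag{8}$$

*Proof.* Differentiate $K\big((\Gamma(m,t),t),(\Gamma(m,s),s)\big)=0$ in $t$ at $s=t$. By Lemma 2.3(iii), this gives $T\,\Gamma_t+T_\xi=0$.

Write $V=-(\log T)_\xi$. In this proof, $\partial_t$ denotes the derivative at fixed $\xi$, and $D=\partial_t+V\partial_\xi$ the derivative at fixed $m$. Let $j=\frac12\log\Gamma_m$, so that $(\log\omega)_\xi=j_\xi-\frac12V$. Define
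$$q=g\,(\partial_t\omega-\omega_{\xi\xi})/\omega .$$
The heat equation for $\omega N$ becomes
$$DN=N_{\xi\xi}+2j_\xi N_\xi-(q/g)N.$$
Also $N_{mm}=\Gamma_m(\Gamma_mN_\xi)_\xi=g(N_{\xi\xi}+2j_\xi N_\xi)$. This proves the first equation in (7), and the second follows by skew-symmetry.

Next, $Dj=\Gamma_{mt}/(2\Gamma_m)=\frac12V_\xi$, so $\partial_tj=\frac12V_\xi-Vj_\xi$. Substituting this in the definition of $q$ gives
$$\frac qg-V_\xi+j_{\xi\xi}+j_\xi^2=\frac12\partial_t\log T-\frac14V^2 .$$
Since $j=\frac14\log g$ and $\partial_\xi=g^{-1/2}\partial_m$, the left side is $Y$. The $\xi$-derivative of the right side is $-\frac12DV=-\frac12\Gamma_{tt}$. This proves (8). ∎

The next lemma is the key step.

**Lemma 3.4.** *At least one of the following holds.*

*(i) $q$ does not depend on $t$, and $N_m=1$ whenever $m=n$.*

*(ii) $g$ does not depend on $m$, and $q_m$ does not depend on $t$.*

*Proof.* We work on the hypersurface $m=n$, to which $\partial_t$, $\partial_s$ and $\partial_m+\partial_n$ are tangent. There $N=N_t=N_s=0$, so (7) gives $N_{mm}=N_{nn}=0$. Applying $\partial_m+\partial_n$ once and twice to $N=0$ gives $N_n=-N_m$ and $N_{mn}=0$. It follows that $(\partial_m+\partial_n)N_m=0$, so
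$$k(t,s)=N_m(m,t;m,s)$$
does not depend on $m$. This function is positive and symmetric, and $k(t,t)=1$.

Applying $\partial_m+\partial_n$ to $N_{mm}=N_{mn}=N_{nn}=0$ gives
$$N_{mmm}=-N_{mmn}=N_{mnn}=-N_{nnn}.$$
Differentiating the two equations (7) in $m$ and $n$ respectively, and then setting $m=n$, gives
$$N_{mmm}=g(m,t)k_t+q(m,t)k,\qquad-N_{nnn}=g(m,s)k_s+q(m,s)k .$$
With $h=\log k$, we conclude that
$$g(m,t)\,h_t(t,s)+q(m,t)=g(m,s)\,h_s(t,s)+q(m,s).\tag{9}$$

Suppose first that $h_{ts}\equiv0$. Then $h$ is a function of $t$ plus a function of $s$. Being symmetric and zero for $t=s$, it vanishes identically. Now (9) gives (i).

Otherwise, choose $s_0$ with $h_{ts}(\cdot,s_0)\not\equiv0$. Differentiating (9) in $s$ at $s_0$ gives
$$g(m,t)\,h_{ts}(t,s_0)=g_t(m,s_0)\,h_s(t,s_0)+g(m,s_0)\,h_{ss}(t,s_0)+q_t(m,s_0).$$
Taking $t=s_0$ shows that $q_t(\cdot,s_0)$ lies in the span of $g(\cdot,s_0)$ and $g_t(\cdot,s_0)$. Hence $g(\cdot,t)$ lies in this span for a dense set of $t$, and so for all $t$. Thus the functions $g(\cdot,t)$ span a space of dimension at most two, which contains $g(\cdot,t_0)=1$.

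We show that the dimension cannot be two. If it were, we could write
$$g(m,t)=a_0(t)+a_1(t)\,r(m),$$
with all three functions analytic, $r$ non-constant and $a_1\not\equiv0$. Since $a_0(t_0)=1$ and $a_1(t_0)=0$, the ratio $a_0/a_1$ is non-constant.

Let $\mathcal R$ be the ring of finite sums of products of an analytic function of $m$ and an analytic function of $t$. It is closed under differentiation and contains $g$. By (9) with $s=s_0$, it also contains $q$. From the formula for $Y$,
$$Y_m\in\frac{15}{16}\frac{g_m^3}{g^4}+g^{-3}\mathcal R,\qquad Y_{mm}\in-\frac{15}4\frac{g_m^4}{g^5}+g^{-4}\mathcal R .$$
Differentiating (8) in $m$ and multiplying by $g^{1/2}$ gives
$$\frac{g_{tt}}2-\frac{g_t^2}{4g}=-2Y_{mm}+\frac{g_m}gY_m\in\frac{135}{16}\frac{g_m^4}{g^5}+g^{-4}\mathcal R .$$
Multiplying by $g^4$, we find that $g_m^4/g\in\mathcal R$. On a smaller rectangle where $a_1r'\neq0$, the function
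$$\frac1{r(m)+a_0(t)/a_1(t)}=\frac1{a_1^3\,(r')^4}\cdot\frac{g_m^4}g$$
is therefore a finite sum of products. Its matrices of values must then have bounded rank. But $r$ and $a_0/a_1$ each take infinitely many values, so these matrices include non-singular Cauchy matrices of every size. This is a contradiction.

Hence $g$ does not depend on $m$. Differentiating (9) in $m$ now gives $q_m(m,t)=q_m(m,s)$, which proves (ii). ∎

**Proposition 3.5.** *In case (i) of Lemma 3.4 the method has ratio type. In case (ii) it has Gaussian type.*

*Proof.* (i) Choose solutions $\chi_1,\chi_2$ of $\chi''=q(m)\chi$ with $\chi_1'\chi_2-\chi_1\chi_2'=1$. Put
$$N_0=\chi_1(m)\chi_2(n)-\chi_2(m)\chi_1(n).$$
Then $N-N_0$ satisfies the first equation in (7), and it vanishes together with its $m$-derivative on $m=n$. By induction using that equation, all its $m$-derivatives vanish there. So $N=N_0$ by analyticity.

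Thus $K$ is locally a $2\times2$ determinant, and satisfies the Plücker identity
$$K(u_1,u_2)K(u,u')=K(u,u_1)K(u',u_2)-K(u,u_2)K(u',u_1).\tag{10}$$
By analyticity, (10) holds throughout $\mathbb H$. Fix $u_1,u_2$ with $K(u_1,u_2)\neq0$. We have $K(u,u_i)=\int f_i(y)\pi(y)e_u(y)\,dy$, where
$$f_i(y)=\int\big(l(x,y)-l(y,x)\big)\pi(x)e_{u_i}(x)\,dx$$
is integrable under every posterior. Inverting the Laplace transforms in (10) gives
$$\kappa(x,y)=\pi(x)\pi(y)\det\big(\mathbf f(x),\mathbf f(y)\big)\quad\text{a.e.},\qquad\mathbf f=\big(f_2,\ f_1/K(u_1,u_2)\big).$$

It remains to find a non-negative $w$. Choose $x_n$ decreasing to the $\pi$-essential infimum of $\{\mathbf f\neq0\}$, such that $\mathbf f(x_n)\neq0$ and $\det(\mathbf f(x_n),\mathbf f(y))\geqslant0$ for $\pi$-almost all $y>x_n$. This is possible by Fubini's theorem, since $\kappa\geqslant0$ for $x<y$. Let $\mathbf e$ be a limit point of the unit vectors $\mathbf f(x_n)/|\mathbf f(x_n)|$. Then $w=\det(\mathbf e,\mathbf f)$ is non-negative $\pi$-almost everywhere, and $w$ and $f=-\mathbf e\cdot\mathbf f$ give the required formula.

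(ii) Here $\Gamma=R(t)m+Q(t)$ with $R>0$, and $g=R^2$. Equation (8) becomes
$$R^3(R''m+Q'')=-2q_m.$$
The right side does not depend on $t$, so $R^3R''$ and $R^3Q''$ are constant. Put $P=R^2$ and $W_1=2PQ'-P'Q$, with primes denoting $t$-derivatives. Then
$$P'''=\frac{2(R^3R'')'}{R^2}=0,\qquad W_1''=\frac{2(R^3Q'')'}R-P'''Q=0 .$$
Moreover, $-2P(\log T)_\xi=2P\,\Gamma_t=P'\xi+W_1$ on an open set. In the variable $\eta=-2t$, this is (3) with $W=-\frac12W_1$. It extends to $\mathbb H$ by analyticity, and Proposition 3.1 applies. ∎

### 3.3 The Classification

**Theorem 3.6.** *For a ranking method with normal errors and additive loss, satisfying Assumption 2.2, the following are equivalent.*

*(a) The method is coherent.*

*(b) Some non-empty open subset of $\mathbb H$ contains no cycle.*

*(c) The method has ratio, difference, threshold or Bessel type.*

*(d) The method has a score.*

*When they hold, the Bayes rankings are exactly the orderings by decreasing value of the score listed in Section 2.2. For an arbitrary sequence of losses $L_p$ with $L_2=l$, the implications (a) ⇒ (b) ⇒ (c) ⇒ (d) remain true.*

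*Proof.* Every ordering of a cycle contradicts one of its three pairwise decisions, so (a) implies (b). Lemma 3.4 and Proposition 3.5 show that (b) implies (c). That (c) implies (d) is immediate for the ratio type, and is Proposition 3.2 for the other types. None of these steps uses additivity.

Finally, suppose that (d) holds and the loss is additive. An ordering by decreasing score minimises the posterior expected loss of every pair at once. Any other ordering does strictly worse on some pair. So these orderings are exactly the Bayes rankings, and (a) follows. ∎

The classification also tells us which rankings are insensitive to the choice of loss.

**Theorem 3.7.** *Suppose two methods have a common score, which does not order $\mathbb H$ in the same way as any classical score. Then their weighted losses are proportional almost everywhere. In contrast, each classical score arises from an infinite-dimensional family of weighted losses.*

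*Proof.* Let the weighted losses be $\kappa_1$ and $\kappa_2$. Their sum is the weighted loss of a third method, with flat prior, which has the same score. By Theorem 3.6, all three methods have ratio type.

Write $F\wedge G$ for $F(u)G(u')-G(u)F(u')$. Then $K_i=F_i\wedge G_i$, where $F_i$ and $G_i$ are analytic solutions of the heat equation. These four functions are linearly dependent, since otherwise $K_1+K_2$ would have rank four. After a change of bases, we therefore have $K_i=F_i\wedge G$ with a common $G$.

On a small open set where $G\neq0$, put $S_i=F_i/G$. These functions have the same level sets, and $(S_i)_\xi=T_i/G^2>0$. So locally $S_2=\chi(S_1)$ with $\chi$ smooth. Both functions satisfy
$$2S_\eta+S_{\xi\xi}+2(G_\xi/G)S_\xi=0,$$
which forces $\chi''=0$. Hence $K_2$ is a multiple of $K_1$, locally and so everywhere. The same then holds for $\kappa_2$ and $\kappa_1$.

For the last statement, use the flat prior and any bounded, non-null $\psi$ in Definition 2.4. Assumption 2.2 is clear for the difference and threshold types. For the Bessel type it follows from $c\leqslant\alpha$ and the bound
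$$1+\int_0^BJ_a(r)\,dr\leqslant e^{2\sqrt{aB}}\leqslant e^{c((A-\theta_0)^2+B)},\qquad a=c^2(A-\theta_0)^2.\qquad∎$$

## 4 Examples

### 4.1 Restrained Losses

Call $l$ *balanced* if, for each $d>0$, the function $x\mapsto l(x,x+d)$ lies between two positive constants. The restrained losses of Kenney (2019) are balanced. Indeed, they are monotone, bounded above by an affine function of $y-x$, and bounded below by a positive multiple of $y-x$ near the diagonal.

**Theorem 4.1.** *A method with balanced loss is coherent if and only if it has ratio or difference type.*

*Proof.* We must exclude the other two types. For $x<y$, we have $\kappa(x,y)>0$ exactly when $\pi(x)\pi(y)>0$. The set $\{\pi>0\}$ has positive measure in arbitrarily short intervals lying on one side of $\theta_0$. This excludes the threshold type.

For the Bessel type, the same observation gives $\int_0^\epsilon\psi>0$ for all $\epsilon>0$. Hence $\kappa>0$ for almost all $x<y$, and $\pi>0$ almost everywhere. Also, $\psi$ is locally integrable, since its Laplace transform is finite. As $J_a(r)$ increases with $r$,
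$$J_a(B-\epsilon)\int_0^\epsilon\psi\;\leqslant\;\int_0^B\psi(B-r)J_a(r)\,dr\;\leqslant\;J_a(B)\int_0^B\psi$$
for $0<\epsilon<B$. For fixed $r$, we have $\log J_a(r)\sim2\sqrt{ar}$ as $a\to\infty$. So the bracket $\Psi$ in the definition of the Bessel type satisfies
$$\log\Psi=cA(y-x)+o(A)\qquad\text{as }A\to\infty\text{ with }y-x\text{ fixed}.$$

For almost all $x_1<x_2<x_3<x_4$, cancelling the factors $\pi$ and $\phi$ gives
$$\frac{l_{14}\,l_{23}}{l_{12}\,l_{34}}=\frac{\Psi_{14}\Psi_{23}}{\Psi_{12}\Psi_{34}},$$
where the subscript $ij$ denotes evaluation at $(x_i,x_j)$. By Fubini's theorem, there are $d_1<\cdots<d_4$ such that this holds at $x_i=M+d_i$ for almost all $M$. As $M\to\infty$, the left side stays bounded. The logarithm of the right side is $2c(d_3-d_2)M+o(M)$, which is a contradiction. ∎

### 4.2 Losses Based on Ranks or Differences

**Theorem 4.2.** *(i) The method that minimises the expected number of misranked pairs is coherent if and only if $\pi$ is almost everywhere proportional to a generalised normal density.*

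*(ii) Let $\pi>0$ almost everywhere, and let $l(x,y)=\ell(y-x)$ for $x<y$, with $\ell$ positive and non-decreasing. The method is coherent if and only if $\pi$ is as in (i), or $\ell(d)$ is proportional to $d$ or to $\sinh(\lambda d)$ for some $\lambda>0$.*

*Proof.* Part (i) has $\ell=1$, and both losses are balanced. A generalised normal prior gives the difference type. The losses $y-x$ and $\sinh\lambda(y-x)$ give the ratio type. It remains to prove necessity, for which we use Theorem 4.1.

Suppose the method has difference type, and put $\varrho=\pi/\phi$. Then $\varrho(x)\varrho(y)=\chi(y-x)$ for some function $\chi$ and almost all $x<y$. Since $\chi$ is not null, $\varrho>0$ almost everywhere. For almost all $x_1<x_2<x_3$,
$$\varrho(x_2)^2=\frac{\chi(x_2-x_1)\,\chi(x_3-x_2)}{\chi(x_3-x_1)} .$$
Fixing the differences by Fubini's theorem shows that $\varrho$ is constant almost everywhere.

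Suppose instead that the method has ratio type. In (i), the Plücker identity $l_{12}l_{34}-l_{13}l_{24}+l_{14}l_{23}=0$ would hold for some $x_1<\cdots<x_4$. Its left side equals $1$, so this is impossible.

In (ii), extend $\ell$ to an odd function. Almost all its translates lie in a space of dimension at most two. By continuity of translation in $L^1_{\rm loc}$, all of them do. Let $\mathcal V$ be their span. Convolution with a smooth bump function maps $\mathcal V$ into itself, and is invertible on $\mathcal V$ if the bump is narrow enough. So $\mathcal V$ consists of smooth functions and is closed under differentiation. It has the basis $\ell,\ell'$, where $\ell$ is odd and $\ell'$ is even. The odd function $\ell''$ is therefore a multiple of $\ell$. Positivity on $(0,\infty)$ leaves only the stated solutions. ∎

Thus counting misranked pairs is incoherent under every Laplace, Student's $t$ or Pareto prior, and under every normal mixture that is not itself normal. The same holds for total absolute or squared rank error, because at $p=2$ these are multiples of $1_{x<y}$, and the last sentence of Theorem 3.6 applies. For a positive prior that is not generalised normal, the power losses $(y-x)_+^\gamma$ with $\gamma>0$, considered by Kline, Rose and Walters (2023), are coherent only for $\gamma=1$.

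### 4.3 A Monotone Loss of Bessel Type

The Bessel type is needed even if we consider only monotone losses. Let $G(y)=\mathbb E(y+Z)_+$ with $Z$ standard normal. Take the flat prior and, for $x<y$,
$$l(x,y)=\Phi(y)-\Phi(x)+G(y)G(-x)-G(x)G(-y).$$
This loss is positive, increasing in $y$ and decreasing in $x$. Put $S=X/\sqrt{1+\sigma^2}$. The posterior means of $\Phi(\Theta)$ and $G(\pm\Theta)$ are $\Phi(S)$ and $\sqrt{1+\sigma^2}\,G(\pm S)$. It follows that $S$ is a score.

The functions $1$, $\Phi(y)$, $G(y)$ and $G(-y)$ are linearly independent, so $\kappa$ has rank four and the method does not have ratio type. It does not have threshold type, because $l>0$. It does not have difference type, because the level curves of $S=\xi/\sqrt{\eta(\eta+1)}$ are not all straight lines. By Theorem 3.6, it has Bessel type and no other.

### 4.4 Many Units

For an incoherent method, reversals affect a positive fraction of all pairs.

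**Proposition 4.3.** *Suppose a method has none of the four types. Let $u_1,u_2,\ldots$ be i.i.d. from a distribution whose support has an interior point in $\mathbb H$. There is $\delta>0$ such that, almost surely for all large $p$, every ranking of the first $p$ units contradicts the two-unit Bayes ranking on at least $\delta\binom p2$ pairs.*

*Proof.* By Theorem 3.6, the interior of the support contains a cycle. Being a cycle is an open condition, so three random units form one, in some order, with probability $\delta_0>0$. By the strong law for $U$-statistics, the number of such triples is almost surely $(\delta_0+o(1))\binom p3$. Each contains a contradicted pair, and each pair lies in $p-2$ triples. So any $\delta<\delta_0/3$ will do. ∎

## 5 Conclusions

We have found all Bayesian ranking methods with additive loss and normal errors for which the order of two units does not depend on the others. The resulting ranking is always by a ratio of two posterior means, possibly under a different prior from the one specified. The weighted loss can be recovered from this ranking up to a constant, except for the classical scores, where it contains an arbitrary function.

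This bears on the choice of prior. Kenney, He and Gu (2016) recommend priors with heavier tails than the normal, for robustness. With the posterior mean loss, any such prior gives a coherent method. If the loss counts misranked pairs, no proper non-normal prior density does.

Our proof relies on the heat equation, so it does not cover other error distributions. For non-additive losses it gives only a necessary condition. We have also not bounded the expected loss at stake in a reversal. Such a bound would measure the cost of replacing an incoherent method by the best available score.
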